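\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{Law}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
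\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Which Para-Gaussian Laws Come from Deep Neural Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random neural network of width $n$ is described, up to an error $O(n^{-2})$, by a para-Gaussian law whose parameters are a kernel $K$ and a four-index tensor $C$. We ask which parameters can occur. There turns out to be a single constraint: $C$ must dominate $\cov(YY^T)$ for some random vector $Y$ with $\bE[YY^T]=K$. On any $d$ linearly independent inputs of distinct norms, every law that satisfies this constraint strictly is the rescaled output of a fully connected network with one smooth activation function. The depth needed to produce all these laws is of order exactly $d^2$. As applications, we identify the possible fourth cumulants of a neuron with sums of squares, we find the least possible distance of a network from Gaussianity and from independence, and we construct networks whose neurons are much closer to being Gaussian than to being independent.
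\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
Possible parameters & $K=\bE[YY^T]$, \ $C\succeq\cov(YY^T)$ & Theorem \ref{thm:main}\\
Depth needed to obtain them all & between $d^2/24$ and $d(d+1)/2+6$ & Theorems \ref{thm:main}, \ref{thm:depth}\\
Fourth cumulant of one neuron, up to scaling & a sum of squares & Corollary \ref{cor:sos}\\
Least non-Gaussianity, and least dependence & $\sim d/(n\sqrt{2\pi e})$ & Theorem \ref{thm:floor}\\
Largest ratio of dependence to non-Gaussianity & of order between $d^{1/4}$ and $d^{1/2}$ & Theorem \ref{thm:ratio}\\
\bottomrule
\end{tabular}
\caption{\footnotesize What a network of width $n$ can do at order $1/n$ on $d$ inputs, as its activation and depth vary. The first and third rows hold up to boundary points, and the others are stated for large $d$. The limit $n\to\infty$ is always taken first.}
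\end{table}

\subsection{From networks to laws and back}

A wide random neural network is almost a Gaussian process \cite{Neal,Lee}. Nica and Ortmann \cite{NO} describe what is left over: up to $O(n^{-2})$ in total variation, the neurons of a layer of width $n$ follow a \emph{para-Gaussian} law, which is a Gaussian with a Hermite correction of degree four. They also give a recursion that takes a network and returns the parameters of its law. This paper goes in the other direction. \emph{Given a para-Gaussian law, is there a network that has it?}

For the Gaussian term, questions of this kind have generous answers \cite{DFS,SAD}. One might expect the correction to be far more rigid. On $d$ inputs it has about $d^4/8$ parameters, all generated by one function of one real variable, through a kernel recursion that looks at only two inputs at a time. We show that once the network is deep enough, one inequality is all that remains of this structure.

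Throughout, $d\geq2$. Let $\bS$ be the space of symmetric $d\times d$ matrices, with inner product $\ip AB=\tr(AB)$ and dimension $D=d(d+1)/2$. A tensor with the pair symmetries $C_{abce}=C_{bace}=C_{ceab}$ is the same thing as a self-adjoint operator on $\bS$, via $(CS)_{ab}=\sum_{c,e}C_{abce}S_{ce}$. For such tensors, $\succeq$ and $\succ$ refer to the positive semi-definite order of operators on $\bS$. Two examples are $(M\otimes M)_{abce}=M_{ab}M_{ce}$ for $M\in\bS$, and
\[
V(Y):=\cov(YY^T),\qquad V(Y)_{abce}=\cov(Y_aY_b,\,Y_cY_e),
\]
for a random vector $Y\in\bR^d$ with finite fourth moments. We write $G$ for a standard Gaussian variable, $\gamma_K$ for the density of $\cN(0,K)$, and $H_{a_1\cdots a_k}=(-1)^k\gamma_K^{-1}\partial_{a_1}\cdots\partial_{a_k}\gamma_K$ for its Hermite polynomials.

\begin{defn}[\cite{NO}]
Let $K\succ0$ and let $C$ be pair-symmetric. The \textbf{para-Gaussian law of $m$ neurons}, $\cP^{(K,C)}_{n,m}$, is the signed measure on $(\bR^d)^m$ with density
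\begin{equation}\label{eq:pg}
\prod_{i=1}^m\gamma_K(z_i)\Big[1+\frac1{8n}\sum_{i}\sum_{a,b,c,e}C_{abce}H_{abce}(z_i)+\frac1{4n}\sum_{i<j}\sum_{a,b,c,e}C_{abce}H_{ab}(z_i)H_{ce}(z_j)\Big].
\end{equation}
For $m=1$ it depends on $C$ only through the fourth cumulant tensor $\ka_{abce}=C_{abce}+C_{acbe}+C_{aebc}$, or equivalently through the quartic form $\ka(u)=3\ip{uu^T}{C\,uu^T}$. In that case we write $\cP^{(K,\ka)}_n$.
\end{defn}

\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:nets}] We define the networks and recall what we need from \cite{NO}.
\item[\S\ref{sec:main}] We state the characterization of the para-Gaussian laws of networks, Theorem \ref{thm:main}, and the matching lower bound on the depth, Theorem \ref{thm:depth}.
\item[\S\ref{sec:related}] We compare these results with earlier work.
\item[\S\ref{sec:sos}] We specialize to one neuron, where the answer changes between three and four inputs.
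\item[\S\ref{sec:floor}] We find how close a network can come to Gaussianity and to independence, with sharp constants.
\item[\S\ref{sec:ratio}] We show that these two distances are comparable for one hidden layer, but not for deep networks.
\item[\S\ref{sec:proof-main}] Proof of Theorem \ref{thm:main}.
\item[\S\ref{sec:proof-depth}] Proof of Theorem \ref{thm:depth}.
\end{itemize}

\subsection{Random networks and the state of a layer}\label{sec:nets}

\begin{defn}
Fix inputs $x_1,\dots,x_d\in\bR^{n_{\rm in}}$ and an activation $\vp:\bR\to\bR$. With independent standard Gaussian weights, the network of width $n$ is
\[
z^0_{\al,k}=\frac1{\sqrt{n_{\rm in}}}\sum_{i}W^0_{k,i}x_{\al,i},\qquad z^{\ell}_{\al,k}=\frac1{\sqrt n}\sum_{j=1}^nW^\ell_{k,j}\,\vp(z^{\ell-1}_{\al,j})\quad(\ell\geq1).
\]
The $k$-th \textbf{neuron} of layer $\ell$ is the vector $Z^\ell_k=(z^\ell_{\al,k})_{\al\le d}$. Given the previous layer, the neurons are i.i.d.\ $\cN(0,\Sigma^\ell)$, where $\Sigma^\ell_{\al\be}=\frac1n\sum_j\vp(z^{\ell-1}_{\al,j})\vp(z^{\ell-1}_{\be,j})$ and $\Sigma^0_{\al\be}=K^0_{\al\be}=\ip{x_\al}{x_\be}/n_{\rm in}$.
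\end{defn}

\begin{assumption}\label{ass}
In the whole paper the inputs are linearly independent. Activations do not depend on $n$, and are continuous, non-constant and piecewise $C^1$ with a polynomially bounded derivative.
\end{assumption}

It is useful to write the recursion of \cite{NO} so that each input may have its own activation.

\begin{defn}\label{def:Phi}
A \textbf{state} is a triple $s=(K,\si,C)$ with $K\succeq0$, $\si\in\bS$ and $C$ pair-symmetric. Given real functions $f=(f_1,\dots,f_d)$, put $F(z)_{\al\be}=f_\al(z_\al)f_\be(z_\be)$. With $X\sim\cN(0,K)$, define
\[
Y=(f_\al(X_\al))_{\al\le d},\qquad JS=\frac12\sum_{a,b}S_{ab}\,\bE[\partial_a\partial_bF(X)],\qquad QC=\frac18\sum_{a,b,c,e}C_{abce}\,\bE[\partial_a\partial_b\partial_c\partial_eF(X)].
\]
The \textbf{layer map} of $f$ is
\begin{equation}\label{eq:Phi}
\Phi_f(K,\si,C)=\big(\,\bE[YY^T],\ \ J\si+QC,\ \ V(Y)+JCJ^*\,\big).
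\end{equation}
When $K\succ0$, integration by parts gives $\bE[\partial_{a_1}\cdots\partial_{a_k}F(X)]=\bE[F(X)H_{a_1\cdots a_k}(X)]$, and this serves as the definition if $f$ is not smooth.
\end{defn}

The \emph{Jacobian} $J$ is the derivative of $K\mapsto\bE[YY^T]$. If $K\succ0$ and the $f_\al$ are continuous and non-constant, then $\bE[YY^T]\succ0$, because $\sum_\al u_\al f_\al(z_\al)$ vanishes identically only for $u=0$. So Assumption \ref{ass} implies the non-degeneracy hypothesis of the following result.

\begin{thm}[{\cite[Theorems 1.13 and 1.18]{NO}}]\label{thm:NO}
Let $\bar\Sigma^\ell=\bE[\Sigma^\ell]$ and $C^\ell_n=n\cov(\Sigma^\ell)$. For fixed $\ell$ and $m$, the law of $(Z^\ell_1,\dots,Z^\ell_m)$ is within $O(n^{-2})$ of $\cP_{n,m}^{(\bar\Sigma^\ell,C_n^\ell)}$ in total variation. Moreover,
\[
\bar\Sigma^{\ell+1}=\bE[YY^T]+\tfrac1nQC^\ell_n+O(n^{-2}),\qquad C^{\ell+1}_n=V(Y)+JC_n^\ell J^*+O(n^{-1}),
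\]
where $Y,J,Q$ are evaluated at $f=(\vp,\dots,\vp)$ and $K=\bar\Sigma^\ell$.
\end{thm}

Define the \emph{state of layer $\ell$} by $(K^\ell,\si^\ell,C^\ell)=\Phi_{(\vp,\dots,\vp)}^{\,\ell}(K^0,0,0)$. Gaussian expectations are smooth in $K\succ0$, so induction gives $\bar\Sigma^\ell=K^\ell+\si^\ell/n+O(n^{-2})$ and $C^\ell_n=C^\ell+O(n^{-1})$. Hence
\begin{equation}\label{eq:approx}
d_{TV}\Big((Z^\ell_1,\dots,Z^\ell_m),\ \cP^{(K^\ell+\si^\ell/n,\,C^\ell)}_{n,m}\Big)=O(n^{-2}).
\end{equation}

\subsection{The laws that networks realize, and the depth this takes}\label{sec:main}

\begin{defn}
A state $(K,\si,C)$ with $K\succ0$ is \textbf{realized at depth $L\geq1$} if there are an activation $\vp$ and a constant $\lambda>0$ such that, for every $m$,
\[
d_{TV}\Big(\lambda\,(Z^L_1,\dots,Z^L_m),\ \cP^{(K+\si/n,\,C)}_{n,m}\Big)=O(n^{-2}).
\]
\end{defn}

The factor $\lambda$ only sets the variance of the weights in the last layer. For $m=2$, the terms of order $1$ and $1/n$ in the density determine $K$, $\si$ and $C$. By \eqref{eq:approx}, being realized therefore means exactly that
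\begin{equation}\label{eq:realized}
(K,\si,C)=(\lambda^2K^L,\lambda^2\si^L,\lambda^4C^L).
\end{equation}

\begin{defn}
A pair $(K,C)$ with $K\succ0$ is \textbf{feasible} if there is a random vector $Y$ with
\[
\bE[YY^T]=K\qquad\text{and}\qquad C\succeq V(Y).
\]
It is \textbf{strictly feasible} if $Y$ can be chosen with $C\succ V(Y)$.
\end{defn}

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $(K,\si,C)$ is realized at some depth, then $(K,C)$ is feasible.
\item[(ii)] Suppose the inputs have distinct norms. If $(K,C)$ is strictly feasible and $\si\in\bS$ is arbitrary, then $(K,\si,C)$ is realized at every depth $L\geq\frac{d(d+1)}2+6$, by an activation $\vp\in C_c^\infty(\bR)$.
\end{enumerate}
\end{thm}

If $(K,C)$ is feasible then $(K,C+\ep\,\Id)$ is strictly feasible, so the theorem decides every case except boundary points. Part (i) can be read off from \eqref{eq:Phi}, and the content is in part (ii). One hidden layer gives $C=V(Y)$, and depth can add \emph{any} positive definite tensor to this. It really does take of order $d^2$ layers.

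\begin{thm}\label{thm:depth}
Let $d\geq48$ and $K\succ0$. There is a strictly feasible pair $(K,C)$ such that, whatever the inputs, no state $(K,\si,C)$ is a limit of states realized at depths less than $d^2/24$.
\end{thm}

By contrast, every kernel $K$ can be approximated at depth $6$, by Propositions \ref{prop:control} and \ref{prop:simulate}.

\begin{rem}
Distinct norms are necessary in part (ii): if $|x_\al|=|x_\be|$, then $K^L_{\al\al}=K^L_{\be\be}$ for every network. The activations we construct vary on many scales and are not meant for practical use, and we do not estimate the constant in $O(n^{-2})$. Their purpose is to show that constraints which hold for all activations, including the usual ones, cannot be improved.
\end{rem}

\begin{rem}[Proof sketch of Theorem \ref{thm:main}(ii)]
Pretend first that each layer and each input has its own activation, and drive the kernel to the all-ones matrix $\Omega$. All inputs then see the same Gaussian $G$, so $Y=f(G)$ can have nearly any law. The main observation is that the Jacobian can be prescribed independently of this law. It vanishes whenever $f$ is a function of $ze^{-z^2/2}$ that moves one coordinate at a time, and a small perturbation turns it into $\ep$ times entrywise multiplication by any matrix $M$ (Lemma \ref{lem:steer}). If the previous layer creates the very large noise $\ep^{-2}\,\Omega\otimes\Omega$, this layer converts it into $M\otimes M$. Thus each layer adds one square, and $D$ squares give any positive definite tensor.

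To return to a single activation, we keep each layer and input at its own scale, and let $\vp$ imitate a different function at each scale. Separating the inputs in this way creates a large unwanted noise, which a second layer erases. Finally, Brouwer's theorem turns approximation into equality.
\end{rem}

\subsection{Related work}\label{sec:related}

\subsubsection{The forward problem}
Recursions for the fourth cumulant go back to Yaida \cite{Yaida} and to Roberts, Yaida and Hanin \cite{RYH}, and were made rigorous by Hanin \cite{Hanin}. Expansions in total variation are due to Celli \cite{Celli} and to Nica and Ortmann \cite{NO}. These works start from a given network. We know of no earlier description of the range of the recursion.

\subsubsection{Designing a network with a given law}
At infinite width, one hidden layer gives every dot-product kernel on the sphere with non-negative Taylor coefficients \cite{DFS,SAD}. Theorem \ref{thm:main} answers the analogous question one order further, on a finite set of inputs. In neural network field theory, prescribed non-Gaussian laws are obtained by changing the architecture or the joint law of the parameters \cite{DHMSS,FHM}, and Wolinski and Arbel \cite{WA} design weight distributions together with activations to keep pre-activations near Gaussian. Here the weights remain i.i.d.\ Gaussian. The idea of storing many functions in one activation is due to Maiorov and Pinkus \cite{MP}. They retrieve the functions by choosing biases, whereas we must retrieve them through the variances that the network generates itself.

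\subsubsection{Lower bounds on non-Gaussianity}
The rate $n^{-1}$ for Gaussian approximation is known to be optimal \cite{FHMNP,CP,Celli}, with a constant that depends on the network. In \cite{Celli}, for example, the constant comes from a single diagonal entry of $\Sigma^\ell$. Theorem \ref{thm:floor} gives the best constant that is valid for all networks, and shows that it grows linearly in $d$. Zhang \cite{Zhang} minimizes finite-width errors over a one-parameter family of shallow cosine networks, and finds by Cauchy--Schwarz that constant amplitudes are best. The same mechanism, familiar from the Welch bound \cite{Welch}, enters our lower bound.

\subsubsection{The part of $C$ that one neuron does not see}
In algebraic terms, $3C$ is a Gram matrix of the quartic form $\ka$, and a form has many Gram matrices. For Gaussian mixtures in dimension three, this loss of information is well known in diffusion imaging \cite{Westin}. Theorem \ref{thm:ratio} concerns the size of the lost part in high dimension. Using finite geometry for this purpose was suggested by the work of Goldberg and Shaked-Monderer \cite{GS}, who used it to make a positive semi-definite matrix nearly cancel a non-negative one.

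\subsection{AI Disclosure}
This paper was written by Claude, an AI model. None of the results relies on computer experiments.

\section{More Results}

This section gives three applications of the characterization.

\subsection{One neuron and sums of squares}\label{sec:sos}

Call a quartic form $\ka$ \emph{positive} if $\ka(u)>0$ for all $u\neq0$, so that the excess kurtosis is positive in every direction. Then $\cP_n^{(K,\ka)}$ is a true probability measure for large $n$: its Hermite correction has leading part $\ka(K^{-1}z)/24$, and so is bounded below. Multiplying $\ka$ by a constant is the same as dividing $n$ by it, so it is natural to ask which forms occur up to a constant.

\begin{cor}\label{cor:sos}\leavevmode
\begin{enumerate}
\item[(i)] The form $\ka$ of a realized state is a sum of squares of quadratic forms.
\item[(ii)] Suppose the inputs have distinct norms, $K\succ0$, and $\ka$ lies in the interior of the cone of sums of squares. For every large enough $t$, there are a network and a $\lambda>0$ with $d_{TV}(\lambda Z^L_1,\cP_n^{(K,t\ka)})=O(n^{-2})$.
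\item[(iii)] If $d\le3$, then (ii) applies to every positive $\ka$. If $d\geq4$, there is a positive $\ka$ for which no such network exists, for any $K$ and $t>0$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Since $C\succeq0$, we can write $C=\sum_iM_i\otimes M_i$, and then $\ka(u)=3\sum_i(u^TM_iu)^2$.

(ii) For some $\ep>0$ we have $\ka(u)=3\ep|u|^4+3\sum_i(u^TM_iu)^2$. This is the form of $P=\ep\,\Id+\sum_iM_i\otimes M_i\succ0$. For large $t$ the pair $(K,tP)$ is strictly feasible, with $Y\sim\cN(0,K)$. Apply Theorem \ref{thm:main} with $\si=0$.

(iii) By Hilbert's theorem \cite{Hilbert}, all non-negative quartic forms in $d$ variables are sums of squares if and only if $d\le3$. Positive forms make up an open set, which gives the first claim. For $d\geq4$, take a non-negative form that is not a sum of squares and add $\ep|u|^4$. Sums of squares form a closed cone, so for small $\ep$ the result is still outside it. The $1/n$ term in the law of one neuron determines its quartic form, so (i) gives the second claim.
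\end{proof}

\subsection{The most Gaussian network}\label{sec:floor}

Can a good choice of activation remove the correction altogether? For a layer $L\geq1$, define its \emph{non-Gaussianity} and its \emph{dependence} by
\[
\fg=\lim_{n\to\infty}n\,d_{TV}\big(Z^L_1,\ \cN(0,\bar\Sigma^L)\big),\qquad
\fd=\lim_{n\to\infty}n\,d_{TV}\big(\law(Z^L_1,Z^L_2),\ \law(Z_1^L)\otimes\law(Z_2^L)\big).
\]
Applying the same invertible linear map to every neuron preserves $\fg$, $\fd$ and (strict) feasibility. In the rest of this section we therefore use coordinates in which $K=I$. Let $X,X'$ be independent $\cN(0,I_d)$ vectors. By \eqref{eq:pg} and Theorem \ref{thm:NO}, the limits exist and
\begin{equation}\label{eq:gd}
\fg=\frac1{16}\,\bE\Big|\sum_{a,b,c,e}C_{abce}H_{abce}(X)\Big|,\qquad
\fd=\frac18\,\bE\big|\ip{XX^T-I}{C(X'X'^T-I)}\big|.
\end{equation}

\begin{thm}\label{thm:floor}
For every activation and every depth,
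\[
\fg\geq\fg_d:=\frac{d-1}{8(d+2)}\,\bE\Big||X|^4-2(d+2)|X|^2+d(d+2)\Big|,\qquad
\fd\geq\fd_d:=\frac{d^2}{4(d+2)}\,\bE\Big|\frac{d\,X_1^2}{|X|^2}-1\Big|.
\]
If the inputs have distinct norms, then at each depth $L\geq6$ there are activations for which $(\fg,\fd)$ is arbitrarily close to $(\fg_d,\fd_d)$. We have $\fd_2=\frac1{2\pi}$, and $\fg_d\sim\fd_d\sim d/\sqrt{2\pi e}$ as $d\to\infty$.
\end{thm}

\begin{proof}
Both expressions in \eqref{eq:gd} are convex in $C$ and invariant under $O(d)$. They do not increase if we replace $C$ by its average $\bar C$ over $O(d)$. Let $\Pi$ be the projection of $\bS$ onto the traceless matrices. These form a non-trivial irreducible representation, so $\bar C=a\Pi+b\,I\otimes I$ with $a,b\geq0$. By Theorem \ref{thm:main}(i), $C\succeq V(Y)$ with $\bE[YY^T]=I$. Since $\Pi I=0$,
\[
a\,\frac{(d-1)(d+2)}2=\tr(\Pi C)\geq\bE\|\Pi(YY^T)\|^2=\Big(1-\frac1d\Big)\bE|Y|^4\geq d(d-1).
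\]
Thus $a\geq\frac{2d}{d+2}$.

We have $\ip{uu^T}{\bar Cuu^T}=(a\frac{d-1}d+b)|u|^4$. The Hermite polynomial belonging to $|u|^4$ is $\gamma_I^{-1}\Delta^2\gamma_I=|z|^4-2(d+2)|z|^2+d(d+2)$. This gives $\fg\geq\fg_d$. Next, let $\vartheta$ be the angle between $X$ and $X'$, which is independent of their norms. Then
\[
\ip{XX^T-I}{\bar C(X'X'^T-I)}=a|X|^2|X'|^2\big(\cos^2\vartheta-\tfrac1d\big)+b\,(|X|^2-d)(|X'|^2-d).
\]
Its conditional mean given $\vartheta$ is $ad\,(d\cos^2\vartheta-1)$, so Jensen's inequality gives $\fd\geq\fd_d$.

If $Y$ is uniform on the sphere of radius $\sqrt d$, then $V(Y)=\frac{2d}{d+2}\Pi$, and both bounds are equalities for $C=V(Y)$. Approximate $Y$ in $L^4$ by vectors with finitely many values. Proposition \ref{prop:control} with $r=0$ and Proposition \ref{prop:simulate} then show that $(I,0,V(Y))$ is a limit of states realized at depth $L$, for each $L\geq6$. Since $\fg$ and $\fd$ are continuous in the state, the bounds are sharp.

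Finally, $\fd_2=\frac14\bE|\cos2\vartheta|=\frac1{2\pi}$. The polynomial in $\fg_d$ equals $(|X|^2-d-2)^2-2(d+2)$. Divided by $2d$, it is bounded in $L^2$ and converges in law to $G^2-1$. The same is true of $d\cos^2\vartheta-1$. The asymptotics follow from $\bE|G^2-1|=4/\sqrt{2\pi e}$.
\end{proof}

\subsection{Closer to Gaussian than to independent}\label{sec:ratio}

In the limit $n\to\infty$ neurons become both Gaussian and independent, and the same tensor $C$ controls the two errors. One might guess that they always have the same size. With one hidden layer they do, but not in general.

\begin{thm}\label{thm:ratio}
There are absolute constants $c,c'>0$ with the following properties.
\begin{enumerate}
\item[(i)] At every depth, $c\,\fg\le\fd\le c'\sqrt d\,\fg$. At depth one, $\fd\le c'\fg$.
\item[(ii)] Let $d\geq8$ and let the inputs have distinct norms. There is a network with
\[
\fd\geq c\,d^{1/4}\,\fg,
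\]
for which the law of one rescaled neuron $\lambda Z_1^L$ is within $O(n^{-2})$ of the law of a neuron in layer $2$ of the linear network $\vp(z)=z$.
\end{enumerate}
\end{thm}

We have not determined the best exponent between $1/4$ and $1/2$.

\begin{proof}
Write $\|\cdot\|$ for the Euclidean norm of a tensor. The two polynomials in \eqref{eq:gd} have squared $L^2$ norms $\frac{24}9\|\ka\|^2$ and $4\|C\|^2$. For Gaussian polynomials of degree at most four, the $L^1$ and $L^2$ norms agree up to absolute constants \cite[Chapter 5]{Janson}. Hence $\fg\asymp\|\ka\|$ and $\fd\asymp\|C\|$.

(i) Clearly $\|\ka\|\le3\|C\|$. For the other direction write $C=\sum_iM_i\otimes M_i$, so that
\[
\ip S{\ka S}=\ip S{CS}+2\sum_i\tr(M_iSM_iS).
\]
If $S\succeq0$ the last sum is non-negative, and so $\ip S{CS}\le\|\ka\|\|S\|^2$. Splitting a general $S$ into its positive and negative parts gives $\|C\|_{\rm op}\le2\|\ka\|$. Taking $S=I$ gives $2\tr C\le d\|\ka\|$. Hence $\|C\|^2\le\|C\|_{\rm op}\tr C\le d\|\ka\|^2$.

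At depth one, $C=\bE[Y^{\otimes4}]-I\otimes I$. Since $\ka/3$ is the orthogonal projection of $C$ onto the fully symmetric tensors, $\|C-\ka/3\|\le\|I\otimes I\|=d$. Also $\tr C=\bE|Y|^4-d\geq d^2-d$, so $\|\ka\|\geq2(d-1)\geq d$. Thus $\|C\|\le\frac43\|\ka\|$.

(ii) Use coordinates in which $K^0=I$. The linear network has $J=\Id$, $Q=0$ and $V(Y)=2\,\Id$, so its state in layer $2$ is $(I,0,4\,\Id)$. Lemma \ref{lem:field} in the appendix provides $P\succeq0$ with the same quartic form as $\Id$ and with $\|P\|\geq d^{5/4}/7$. Put $C=3\,\Id+P$. Since $C\succ2\,\Id$, Theorem \ref{thm:main} realizes $(I,0,C)$. This state has the same $\ka$ as $(I,0,4\,\Id)$, and $\|\ka\|\le12d$, while $\|C\|\geq\|P\|$.
\end{proof}

\section{Proof of the Characterization, Theorem \ref{thm:main}}\label{sec:proof-main}

Let $\mathcal B$ be the space of smooth functions on $\bR$ whose derivatives of orders $0$ to $4$ are bounded, with the $C^4$ norm. Write $\one$ for the all-ones vector, $\Omega=\one\one^T$, and $M\circ S$ for the entrywise product of matrices.

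To apply Brouwer's theorem at the end, we let our constructions depend on a parameter $\theta$ in a fixed compact metric space $\Theta$. A \emph{family} of matrices, states or elements of $\mathcal B^d$ is a continuous function of $\theta$. A \emph{simple family} of random vectors takes values $y_1(\theta),\dots,y_k(\theta)$, each continuous in $\theta$, with probabilities $p_1,\dots,p_k$ that do not depend on $\theta$. \textbf{All limits and error terms in this section are uniform in $\theta$.} On a first reading, $\Theta$ can be taken to be a point.

\subsection{Continuity of the layer map}

\begin{lem}\label{lem:cont}\leavevmode
\begin{enumerate}
\item[(a)] $\Phi_f(s)$ is jointly continuous in $f\in\mathcal B^d$ and in the state $s$, including at singular kernels.
\item[(b)] For each compact set $\mathcal K$ of positive definite matrices there is $v>0$ such that $\bE[YY^T]$, $V(Y)$, $J$ and $Q$ are Lipschitz functions of $(K,f)$, for $K\in\mathcal K$ and $f$ in any bounded subset of $L^4(\cN(0,v))^d$.
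\end{enumerate}
\end{lem}

\begin{proof}
For (a), write $X$ as $K^{1/2}$ times a standard Gaussian vector and use dominated convergence. For (b), use the Hermite form of Definition \ref{def:Phi}. Each quantity is a polynomial in integrals of a product of at most four factors $f_\al(z_\al)$ against a derivative of $\gamma_K$ of order at most four. For large $v$, these derivatives and their gradients in $K$ are bounded by a constant times $\gamma_{vI}$, for all $K$ in the convex hull of $\mathcal K$. H\"older's inequality gives the claim.
\end{proof}

\subsection{A layer with prescribed features and prescribed Jacobian}

At the kernel $K=\Omega$ we have $X=G\one$, so the vector $Y$ of Definition \ref{def:Phi} is $f(G)$.

\begin{lem}\label{lem:steer}
Let $Y$ be a simple family of random vectors and let $M$ be a family in $\bS$. There are families $f^\ep\in\mathcal B^d$ such that, as $\ep\downarrow0$, the moments of $f^\ep(G)$ of order at most four converge to those of $Y$, and the Jacobian $J_\ep$ of $f^\ep$ at $K=\Omega$ satisfies
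\[
\ep^{-1}J_\ep S\to M\circ S\qquad\text{for all }S\in\bS.
\]
\end{lem}

\begin{proof}
\emph{The Jacobian at $\Omega$.} For $f\in\mathcal B^d$ put $N_{\al\be}=\bE[f_\al'(G)f_\be'(G)]$ and $B_{\al\be}=\bE[Gf'_\al(G)f_\be(G)]$. Gaussian integration by parts gives $\bE[f''_\al(G)f_\be(G)]=B_{\al\be}-N_{\al\be}$. Therefore
\begin{equation}\label{eq:JNB}
(JS)_{\al\be}=N_{\al\be}\big(S_{\al\be}-\tfrac12S_{\al\al}-\tfrac12S_{\be\be}\big)+\tfrac12\big(B_{\al\be}S_{\al\al}+B_{\be\al}S_{\be\be}\big).
\end{equation}
The diagonal of $N$ plays no role. It is enough to arrange that $B/\ep\to M$, and that $N/\ep\to M$ off the diagonal.

Let $w(z)=ze^{-z^2/2}/\sqrt{2\pi}$. If $f(z)=U(w(z))$ for a smooth path $U$ in $\bR^d$, then
\begin{equation}\label{eq:Bzero}
B_{\al\be}=\int_\bR w(z)\,U_\al'(w(z))\,U_\be(w(z))\,w'(z)\,dz=0,
\end{equation}
because the integrand is the derivative of a function of $w(z)$, and $w(-\infty)=w(\infty)$.

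\emph{The features.} Fix $\tau>0$. The law of $w(G)$ has no atoms. So the range of $w$ contains pairwise disjoint closed intervals $I_1,\dots,I_k,I'_0,\dots,I'_d$ of positive length with $\mathbb P(w(G)\in I_i)\geq p_i-\tau$. Define a smooth path $u$ that equals $y_i(\theta)$ on $I_i$, equals $0$ on $I'_0$, and equals the basis vector $e_\be$ on $I'_\be$ for $\be\geq1$. In each gap between consecutive intervals, let $u$ move \emph{one coordinate at a time}, using fixed smooth monotone step functions. Let $u$ be constant beyond the outermost intervals. Then $u'_\al u'_\be=0$ for $\al\neq\be$, and $u$ is bounded uniformly in $\tau$. The moments of $u(w(G))$ of order at most four are within $O(\tau)$ of those of $Y$.

\emph{The perturbation.} Choose smooth functions $\zeta_1,\dots,\zeta_d$ with disjoint supports inside $I'_0$, normalized so that $\bE[\zeta_\al'(w(G))^2w'(G)^2]=1$. For each $\be\geq1$, choose $\eta_\be\in C_c^\infty$ supported in the interior of $w^{-1}(I'_\be)$ with $\bE[G\eta_\be'(G)]=\bE[(G^2-1)\eta_\be(G)]=1$. Fix a constant $c$ with $M+cI\succ0$ for all $\theta$, and set
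\[
f(z)=u(w(z))+\sqrt\ep\,(M+cI)^{1/2}\zeta(w(z))+\ep\,M\eta(z).
\]
The derivatives of the three terms have disjoint supports. Their contributions to $N$ are a diagonal matrix, $\ep(M+cI)$, and $O(\ep^2)$. By \eqref{eq:Bzero}, the sum of the first two terms has $B=0$. On the support of $\eta_j$ this sum is the constant $e_j$, so there $f'_\al=\ep M_{\al j}\eta_j'$ and $f_\be=\delta_{\be j}+O(\ep)$. Hence $B=\ep M+O(\ep^2)$.

For fixed $\tau$, \eqref{eq:JNB} now gives $\ep^{-1}JS\to M\circ S$, and $f\to u(w(\cdot))$ uniformly. The lemma follows by letting $\tau=\tau(\ep)$ tend to $0$ slowly enough.
\end{proof}

\subsection{Building a state one square at a time}

\begin{defn}
Let $s_*=(\Omega,0,0)$. We write $\cR_L$ for the set of families of states that are uniform limits of families $\Phi_{f^L}\cdots\Phi_{f^1}(s_*)$, where $f^1,\dots,f^L$ are families in $\mathcal B^d$.
\end{defn}

The set $\cR_L$ is closed under uniform limits. By Lemma \ref{lem:cont}(a) and compactness, $\Phi_f$ maps $\cR_L$ into $\cR_{L+1}$ for every family $f$. The constant layer $f\equiv\one$ sends every state to $s_*$, so $\cR_L\subset\cR_{L+1}$.

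\begin{lem}\label{lem:shift}
For every $c\in\bR$ we have $(\Omega,c\,\Omega,0)\in\cR_2$.
\end{lem}

\begin{proof}
By Definition \ref{def:Phi}, the layer $f=(h,\dots,h)$ sends $(\Omega,0,t\,\Omega\otimes\Omega)$ to
\[
\Big(\bE[h^2]\,\Omega,\quad\tfrac t8\,\bE[(h^2)'''']\,\Omega,\quad\big(\var(h^2)+\tfrac t4\,\bE[(h^2)'']^2\big)\,\Omega\otimes\Omega\Big),
\]
where all functions are evaluated at $G$. Start from $s_*$ and take for $h$ a narrow bump with $\bE[h^2]=1$. This gives $(\Omega,0,t\,\Omega\otimes\Omega)$ with $t$ as large as we like. Next take $h(z)=1+4c\sqrt e\,t^{-1}\cos z$. Since $\bE[\cos G]=e^{-1/2}$, the result is $(\Omega,c\,\Omega,0)+O(1/t)$.
\end{proof}

\begin{prop}\label{prop:control}
Let $r\geq0$. Let $Y$ be a simple family, let $\si$ be a family in $\bS$, and let $M_1,\dots,M_r$ be families in $\bS$ whose entries never vanish. Then
\begin{equation}\label{eq:target}
\Big(\bE[YY^T],\ \ \si,\ \ V(Y)+\sum_{i=1}^rM_i\otimes M_i\Big)\in\cR_{r+3}.
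\end{equation}
\end{prop}

\begin{proof}
We use induction on $r$. For $r=0$, take $f^\ep$ from Lemma \ref{lem:steer} with $M=\si$. Apply $\Phi_{f^\ep}$ to $(\Omega,\ep^{-1}\Omega,0)\in\cR_2$ and let $\ep\to0$.

Now let $r\geq1$. Take $f^\ep$ from Lemma \ref{lem:steer} with $M=M_r$, and let $J_\ep,Q_\ep$ be its operators at $K=\Omega$. The entries of $M_r$ are bounded away from zero, so $J_\ep$ is invertible for small $\ep$. For $i<r$ define $M_i'$ by $M_r\circ M'_i=M_i$, and put
\[
C'=\ep^{-2}\Big(\Omega\otimes\Omega+\sum_{i<r}M'_i\otimes M'_i\Big),\qquad\si'=J_\ep^{-1}(\si-Q_\ep C').
\]
Let $\xi$ equal $(1+\ep^{-2})^{1/2}$ with probability $(1+\ep^{-2})^{-1}$, and $0$ otherwise. The vector $\xi\one$ has second moment matrix $\Omega$, and $V(\xi\one)=\ep^{-2}\,\Omega\otimes\Omega$. The induction hypothesis, applied to $\xi\one$, $\si'$ and the matrices $M_i'/\ep$, gives $(\Omega,\si',C')\in\cR_{r+2}$.

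Therefore $\Phi_{f^\ep}(\Omega,\si',C')\in\cR_{r+3}$. Its second component is exactly $\si$. As $\ep\to0$ we have $\ep^{-1}J_\ep\Omega\to M_r$ and $\ep^{-1}J_\ep M'_i\to M_i$, so $J_\ep C'J_\ep^*\to\sum_{i\le r}M_i\otimes M_i$. Together with the convergence of the moments of $f^\ep(G)$, this proves \eqref{eq:target}.
\end{proof}

\subsection{One activation for all layers and inputs}

We begin with the function that will erase unwanted noise. Let $\mathcal D=C_c^\infty(\bR\setminus\{0\})$, and let $\mathrm{He}_j$ be the Hermite polynomials of one variable.

\begin{lem}\label{lem:erase}
For every integer $p\geq1$ there is $h\in\mathcal D$ with $\bE[h(G)]=0$, $\bE[h(G)^2]=1$ and the following property. If $K$ has unit diagonal and off-diagonal entries of size at most $\tau$, then the operators $J$ and $Q$ of $f=(h,\dots,h)$ at $K$ are $O(\tau^p)$.
\end{lem}

\begin{proof}
At $z=\frac12,1,3$ the vector $(\mathrm{He}_2(z),\mathrm{He}_4(z))$ equals $(-\frac34,\frac{25}{16})$, $(0,-2)$ and $(8,30)$. These vectors span $\bR^2$, and their combination with weights $32,70,3$ is zero. So the origin is interior to their convex hull.

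On a short interval around each of the three points, choose a smooth $h_i$ supported there, with $\bE[h_i(G)^2]=1$ and orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_{p+4}$. This is possible because there are only finitely many linear conditions. If the intervals are short enough, the origin is a convex combination of the vectors $(\bE[h_i^2\mathrm{He}_2],\bE[h_i^2\mathrm{He}_4])$, say with weights $t_i$. Put $h=\sum_i\sqrt{t_i}\,h_i$.

The coefficients in the diagonal entries of $JS$ and $QC$ are multiples of $\bE[(h^2)'']=\bE[h^2\mathrm{He}_2]=0$ and $\bE[(h^2)'''']=\bE[h^2\mathrm{He}_4]=0$. The coefficients in the other entries are multiples of $\bE[h^{(i)}(X_\al)h^{(j)}(X_\be)]$ with $i+j\le4$. Since $\bE[h^{(i)}\mathrm{He}_k]=\bE[h\,\mathrm{He}_{k+i}]=0$ for $k\le p$, Mehler's formula shows that these are $O(|K_{\al\be}|^p)$.
\end{proof}

\begin{prop}\label{prop:simulate}
Suppose the inputs have distinct norms. Let $L\geq4$, $s\in\cR_{L-3}$ and $\delta>0$. There are $\lambda>0$ and a family of non-constant activations $\vp_\theta\in C_c^\infty(\bR)$ such that $(\lambda^2K^L,\lambda^2\si^L,\lambda^4C^L)$ is continuous in $\theta$ and within $\delta$ of $s(\theta)$.
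\end{prop}

\begin{proof}
Set
\[
v_0=\min_\al K^0_{\al\al},\qquad a_\al=1-\frac{v_0}{4K^0_{\al\al}}\in[\tfrac34,1),\qquad g=\min_{\al\neq\be}|a_\al-a_\be|\in(0,\tfrac14).
\]
Fix an integer $p$ with $pg\geq3$, so that $p\geq12$, and take $h$ from Lemma \ref{lem:erase}. Let $f^1=(h,\dots,h)$ and $s_\circ=\Phi_{f^1}(I,0,0)$. The kernel of $s_\circ$ is $I$.

\emph{Step 1: cutting off.} Take $f^2\equiv\one$, so that $\Phi_{f^2}(s_\circ)=s_*$. By the definition of $\cR_{L-3}$, there are families $f^3,\dots,f^{L-1}$ such that
\begin{equation}\label{eq:model}
\sup_\theta\big|\Phi_{f^{L-1}}\cdots\Phi_{f^2}(s_\circ)-s\big|<\delta.
\end{equation}
We claim that all the $f^\ell_\al$ can be taken non-zero and supported in one compact subset of $\bR\setminus\{0\}$. All the kernels along \eqref{eq:model} are then positive definite.

Modify the layers in the order $\ell=2,3,\dots$. When we reach layer $\ell$, its incoming kernels form a compact set of positive definite matrices. Let $v$ be given by Lemma \ref{lem:cont}(b). Replace $f^\ell_\al$ by $\chi f^\ell_\al+\chi_0$. Here $\chi\in\mathcal D$ has values in $[0,1]$ and equals $1$ outside a set of small $\cN(0,v)$ measure, and $\chi_0\in\mathcal D$ is small, non-zero and supported away from $\chi$. By Lemma \ref{lem:cont}(b), the outgoing state changes as little as we like. By Lemma \ref{lem:cont}(a), applied to the later layers, \eqref{eq:model} is preserved. The new functions are non-constant, so the outgoing kernel is positive definite. This proves the claim.

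\emph{Step 2: the activation.} Let $R\to\infty$ and put $\rho=e^{R^2/v_0}$. Fix a non-zero $\psi\in C_c^\infty((0,1))$ and let $b(z)=\rho\,\psi(z-R)$. With $X\sim\cN(0,K^0)$, define
\[
\mu_\al:=\bE[b(X_\al)^2]^{1/2}=\rho\,\exp\Big(-\frac{R^2}{4K^0_{\al\al}}+O(R)\Big)=\rho^{a_\al+o(1)}.
\]
Assign to layer $\ell$ and input $\al$ the scale
\[
\mu_{0,\al}=1,\qquad\mu_{\ell,\al}=\mu_\al^{\,p^{\ell-1}}\quad(1\le\ell<L),\qquad\mu_{L,\al}=\rho^{\,p^{L-1}}=:\lambda^{-1},
\]
and define
\begin{equation}\label{eq:activation}
\vp(z)=b(z)+\sum_{\ell=1}^{L-1}\sum_{\al=1}^d\mu_{\ell+1,\al}\,f^\ell_\al\big(z/\mu_{\ell,\al}\big).
\end{equation}
For large $R$ this is a family of non-zero functions in $C_c^\infty(\bR)$. The scales do not depend on $\theta$, so the states of the network are continuous in $\theta$ by Lemma \ref{lem:cont}(a).

Let $\tilde s^\ell$ be the state of layer $\ell$ after coordinate $\al$ is divided by $\mu_{\ell,\al}$, in every index. By the chain rule,
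\[
\tilde s^0=(K^0,0,0),\qquad\tilde s^{\ell+1}=\Phi_{\tilde f^\ell}(\tilde s^\ell),\qquad\text{where }\ \tilde f^\ell_\al(z)=\vp(\mu_{\ell,\al}z)/\mu_{\ell+1,\al}.
\]
Also $\tilde s^L=(\lambda^2K^L,\lambda^2\si^L,\lambda^4C^L)$. It remains to show that $\tilde s^L$ converges to the composition in \eqref{eq:model}.

\emph{Step 3: the scales do not interfere.} We claim that in $L^4(\cN(0,v))$, for any fixed $v$,
\begin{equation}\label{eq:errors}
\tilde f^0_\al=b/\mu_\al+O(\rho^{-4}),\qquad\tilde f^1_\al=h+O(\rho^{-2}),\qquad\tilde f^\ell_\al=f^\ell_\al+o(1)\quad(2\le\ell<L).
\end{equation}
The term $(\ell,\al)$ of \eqref{eq:activation} lives at the scale $\rho^{a_\al p^{\ell-1}+o(1)}$. These exponents are positive and distinct, and $b$ lives at the scale $\rho^{o(1)}$. When the terms are ordered by scale, their amplitudes, $\rho$ and $\mu_{\ell+1,\al}$, are non-decreasing. Consider what another term contributes to $\tilde f^\ell_\al$. For some fixed $c>0$ there are two cases.
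\begin{itemize}
\item A term of larger scale is bounded by a fixed power of $\rho$ and vanishes on $|z|\le\rho^c$. Its norm is smaller than every power of $1/\rho$. For $\ell=0$ all the other terms are of this kind.
\item A term of smaller scale is bounded by a constant and supported in $|z|\le\rho^{-c}$, so its norm is $o(1)$. For $\ell=1$ the ratio of amplitudes gives more: the term is at most $\rho^{1-3p/4+o(1)}$ if it is $b$, and at most $\rho^{-pg+o(1)}$ otherwise. Both bounds are $O(\rho^{-2})$.
\end{itemize}
This proves \eqref{eq:errors}.

\emph{Step 4: the first two layers.} Let $\hat K_{\al\be}=\bE[b(X_\al)b(X_\be)]/(\mu_\al\mu_\be)$. This matrix has unit diagonal. For $\al\neq\be$,
\[
\big|\bE[b(X_\al)b(X_\be)]\big|\le\rho^2\|\psi\|_\infty^2\min\{\mathbb P(X_\al\geq R),\mathbb P(X_\be\geq R)\}=\rho^{2\min(a_\al,a_\be)+o(1)},
\]
so $|\hat K_{\al\be}|\le\rho^{-g+o(1)}$. Moreover $|b/\mu_\al|\le\rho^{1/4+o(1)}$, so $\bE[(b(X_\al)/\mu_\al)^4]\le\rho^{1/2+o(1)}$. With \eqref{eq:errors}, this gives
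\[
\tilde s^1=\big(\hat K+O(\rho^{-3}),\ \ 0,\ \ O(\rho)\big).
\]
By Lemma \ref{lem:erase}, the operators $J$ and $Q$ of $f^1$ at $\hat K$ are $O(\rho^{-2})$. By \eqref{eq:errors} and Lemma \ref{lem:cont}(b), the same holds for $\tilde f^1$ at the kernel of $\tilde s^1$. The $O(\rho)$ noise in $\tilde s^1$ therefore contributes only $O(\rho^{-1})$ to $\tilde s^2$. Since $\hat K\to I$, we obtain $\tilde s^2\to s_\circ$.

\emph{Step 5: the remaining layers.} By Step 1, the kernels along \eqref{eq:model} lie in a compact set of positive definite matrices. Apply Lemma \ref{lem:cont}(b) on a compact neighbourhood of this set. With \eqref{eq:errors}, induction gives $\tilde s^{\ell+1}\to\Phi_{f^\ell}\cdots\Phi_{f^2}(s_\circ)$ for $2\le\ell<L$. The proposition follows by taking $R$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (i).} By \eqref{eq:Phi} and induction, $C^\ell\succeq0$ for all $\ell$. The last step of the recursion then gives $K^L=\bE[YY^T]$ and $C^L\succeq V(Y)$. By \eqref{eq:realized}, the vector $\lambda Y$ shows that $(K,C)$ is feasible.

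\emph{Part (ii).} Write $\theta_0=(K_0,\si_0,C_0)$ for the target, with $K_0=\bE[Y_0Y_0^T]$ and $C_0\succ V(Y_0)$. Let $\Theta$ be the closed ball of radius $\delta$ around $\theta_0$ in the vector space of triples. Approximate $Y_0$ in $L^4$ by a vector $Y_1$ with finitely many values, and let $K_1=\bE[Y_1Y_1^T]$. For $\theta=(K,\si,C)\in\Theta$, put
\[
Y_\theta=K^{1/2}K_1^{-1/2}Y_1,\qquad P_\theta=C-V(Y_\theta).
\]
Then $Y_\theta$ is a simple family with $\bE[Y_\theta Y_\theta^T]=K$. If $Y_1$ is close to $Y_0$ and $\delta$ is small, then $P_\theta\succ0$ on $\Theta$.

For any orthonormal basis $E_1,\dots,E_D$ of $\bS$, the matrices $M_i(\theta)=P_\theta^{1/2}E_i$ satisfy $\sum_iM_i\otimes M_i=P_\theta$. For a uniformly random basis, almost surely no $M_i(\theta_0)$ has a zero entry. Fix such a basis, and decrease $\delta$ so that the same holds on all of $\Theta$. Proposition \ref{prop:control} now says that the identity family $\theta\mapsto\theta$ belongs to $\cR_{D+3}\subset\cR_{L-3}$.

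By Proposition \ref{prop:simulate}, there is a continuous map $\Psi$ on $\Theta$ with $|\Psi(\theta)-\theta|\le\delta$, all of whose values are realized at depth $L$ by activations in $C_c^\infty(\bR)$. The map $\theta\mapsto\theta_0+\theta-\Psi(\theta)$ sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi(\theta)=\theta_0$.
\end{proof}

\section{Proof of the Depth Lower Bound, Theorem \ref{thm:depth}}\label{sec:proof-depth}

The construction above spends one layer on each square. We now show that for a suitable target, no layer can contribute more than six.

\subsection{The contribution of one layer}

Call a linear map $T:\bS\to\bS$ \emph{local} if each entry $(TS)_{\al\be}$ depends only on $S_{\al\al}$, $S_{\al\be}$ and $S_{\be\be}$. Local maps form an algebra of dimension $d+3\binom d2=(3d^2-d)/2$. Every Jacobian $J$ is local, because $\bE[Y_\al Y_\be]$ depends only on the law of $(X_\al,X_\be)$. Unrolling \eqref{eq:Phi} therefore gives
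\begin{equation}\label{eq:unroll}
C^L=\sum_{\ell=1}^LT_\ell\,V(Y_\ell)\,T_\ell^*
\end{equation}
for some local maps $T_\ell$ and random vectors $Y_\ell$. Let $\cW$ be the closure of the set of all operators $TV(Y)T^*$ with $T$ local. It is a closed cone of positive semi-definite operators.

\begin{lem}\label{lem:six}
Let $d\geq48$ and $r=\lfloor D/2\rfloor$. There is an $r$-dimensional subspace $U\subset\bS$ such that every $W\in\cW$ with range in $U$ has rank at most $6$.
\end{lem}

\begin{proof}
\emph{Choice of $U$.} In the Grassmannian of $7$-planes in $\bS$, let $\mathcal Z$ be the closure of the set of planes of the form
\[
\mathrm{span}\big\{T(y_iy_i^T-y_i'y_i'^T):1\le i\le7\big\},\qquad T\text{ local},\quad y_i,y_i'\in\bR^d.
\]
Semi-algebraic images and closures of semi-algebraic sets are semi-algebraic, and of no larger dimension \cite[Chapter 2]{BCR}. Hence, using $d>47$,
\[
\dim\mathcal Z\le\frac{3d^2-d}2+14d<\frac{7d(d+1)}4\le7(D-r).
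\]
The $r$-planes containing a given $7$-plane form a set of dimension $(r-7)(D-r)$. So the $r$-planes containing some member of $\mathcal Z$ form a set of dimension less than $r(D-r)$, which is the dimension of the whole Grassmannian. Choose $U$ outside this set.

\emph{The rank bound.} Suppose that $W=\lim_kW_k$ has range in $U$ and rank at least $7$, where $W_k=T_kV(Y_k)T_k^*$. With $Y'_k$ an independent copy of $Y_k$, we have
\[
W_k=\bE[\Xi_k\otimes\Xi_k],\qquad\Xi_k=T_k(Y_kY_k^T-Y_k'Y_k'^T)/\sqrt2.
\]
Let $\omega_k\in\Lambda^7\bS$ be the wedge product of seven independent copies of $\Xi_k$. The Cauchy--Binet formula gives
\[
\bE[\omega_k\otimes\omega_k]=7!\,\Lambda^7W_k\longrightarrow7!\,\Lambda^7W.
\]
The limit is non-zero and has range in $\Lambda^7U$. So $\bE|\omega_k|^2$ has a positive limit, while $\bE[\mathrm{dist}(\omega_k,\Lambda^7U)^2]\to0$. We can therefore pick outcomes with $\omega_k\neq0$ and $\mathrm{dist}(\omega_k,\Lambda^7U)/|\omega_k|\to0$. Each of them represents a plane in the compact set $\mathcal Z$. A subsequence of these planes converges to a member of $\mathcal Z$ contained in $U$, which is a contradiction.
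\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Let $L$ be the largest integer less than $d^2/24$, and let $\cW_L$ be the set of sums of $L$ elements of $\cW$. This cone is closed, since positive semi-definite summands are bounded by their sum. By \eqref{eq:realized} and \eqref{eq:unroll}, it contains the tensor $C$ of every limit of states realized at depths at most $L$.

Let $\Pi_U$ be the orthogonal projection onto the subspace of Lemma \ref{lem:six}. If $\Pi_U$ belonged to $\cW_L$, each summand would have range in $U$. This would give $6L\geq\lfloor D/2\rfloor\geq d^2/4$, which is false. So $\Pi_U\notin\cW_L$.

Take any strictly feasible pair $(K,C_0)$. Then $(K,C_0+t\Pi_U)$ is strictly feasible for all $t>0$. Since $t^{-1}C_0+\Pi_U\to\Pi_U$, the tensor $C=C_0+t\Pi_U$ lies outside $\cW_L$ for large $t$.
\end{proof}

\appendix

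\section{A large Gram matrix for the form $|u|^4$}

The set $\mathcal O$ below is an elliptic quadric over a field of characteristic two, read as a set of Pauli matrices. Such field reductions of quadrics are standard in finite geometry \cite{Kelly}, and we prove what we need directly. For $q=2$, identity \eqref{eq:identity} is the one behind the Hopf map $S^7\to S^4$.

\begin{lem}\label{lem:field}
For $d\geq8$ there is an operator $P\succeq0$ on $\bS$ with $\ip{uu^T}{P\,uu^T}=|u|^4$ for all $u\in\bR^d$, and with $\|P\|\geq d^{5/4}/7$.
\end{lem}

\begin{proof}
Let $q\geq2$ be the largest power of $2$ with $d':=2q^2\le d$, so that $d'>d/4$. Let $\mathbb F$ be the field with $q$ elements and let $\chi(t)=(-1)^{\mathrm{Tr}\,t}$ be its standard additive character. Every element has a unique square root, and $\chi(t^2)=\chi(t)$. Fix $\nu\in\mathbb F$ with $\chi(\nu)=-1$.

Identify $\bR^{d'}$ with the space of functions $u:\mathbb F^2\to\mathbb C$. For $a,b\in\mathbb F^2$ define the unitary $(U_{a,b}u)(t)=\chi(b\cdot t)\,u(t+a)$. Since $U_{a,b}^2=\pm I$, either $U_{a,b}$ or $iU_{a,b}$ is Hermitian. Call that one $A_{a,b}$. As real symmetric $d'\times d'$ matrices, the $A_{a,b}$ are pairwise orthogonal and have $\|A_{a,b}\|^2=d'$. Expanding the square gives
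\[
(u^TA_{a,b}u)^2=\sum_{c\in\mathbb F^2}\chi(b\cdot c)\,\Gamma(a,c),\qquad\Gamma(a,c)=\sum_t\overline{u(t)}\,u(t+a)\,u(t+c)\,\overline{u(t+a+c)}.
\]
Note that $\Gamma(a,c)=\Gamma(c,a)$ and $\sum_a\Gamma(a,0)=|u|^4$.

Let $\mathcal O=\{(a,b):a\cdot b+a_1^2+\nu b_1^2=0\}$. Write its indicator as an average of characters over $y\in\mathbb F$, and use $\chi(y\nu b_1^2)=\chi(\sqrt{y\nu}\,b_1)$. This gives
\[
m(a,c):=\sum_{b:\,(a,b)\in\mathcal O}\chi(b\cdot c)=q\,1_{\{c=0\}}+q\sum_{y\neq0}\chi(ya_1^2)\,1_{\{c\,=\,ya+\sqrt{y\nu}\,e_1\}}.
\]
The relation $c=ya+\sqrt{y\nu}\,e_1$ is unchanged under $(a,c,y)\mapsto(c,a,y^{-1})$. It implies $y^{-1}c_1^2=ya_1^2+\nu$, so that $\chi(y^{-1}c_1^2)=-\chi(ya_1^2)$. The sum over $y\neq0$ is therefore antisymmetric in $(a,c)$, and it contributes nothing when paired with $\Gamma$. Hence $\sum_{a,c}m(a,c)\Gamma(a,c)=q|u|^4$. Removing the term $A_{0,0}=I$ leaves
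\begin{equation}\label{eq:identity}
\sum_{(a,b)\in\mathcal O\setminus\{0\}}(u^TA_{a,b}u)^2=(q-1)\,|u|^4.
\end{equation}
Also $|\mathcal O|=\sum_am(a,0)=q^3-q(q-1)$, so this sum has $(q-1)(q^2+1)$ terms. The operator $P'=\frac1{q-1}\sum_{\mathcal O\setminus\{0\}}A_{a,b}\otimes A_{a,b}$ thus has the quartic form $|u|^4$ on $\bR^{d'}$, and
\[
\|P'\|^2=\frac{q^2+1}{q-1}\,d'^2\geq q\,d'^2.
\]

Finally, let $P$ act as $P'$ on matrices supported in the top left $d'\times d'$ block, and as the identity on their orthogonal complement in $\bS$. Then $\ip{uu^T}{P\,uu^T}=|u|^4$ on $\bR^d$, and $\|P\|\geq\sqrt q\,d'\geq(d/8)^{1/4}\,d/4\geq d^{5/4}/7$.
\end{proof}

\begin{thebibliography}{DHM+24}

\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Cel26]{Celli} L.~Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.

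\bibitem[CP25]{CP} L.~Celli and G.~Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. Preprint, 2025.

\bibitem[DFS16]{DFS} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem[DHM+24]{DHMSS} M.~Demirtas, J.~Halverson, A.~Maiti, M.~D.~Schwartz and K.~Stoner. Neural network field theories: non-Gaussianity, actions, and locality. \emph{Mach. Learn. Sci. Technol.} 5 (2024), 015002.

\bibitem[FHM+25]{FHMNP} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probab. Theory Related Fields} 191 (2025).

\bibitem[FHM26]{FHM} C.~Ferko, J.~Halverson and A.~Mutchler. Universality of neural network field theory. arXiv:2601.14453, 2026.

\bibitem[GS14]{GS} F.~Goldberg and N.~Shaked-Monderer. On the maximal angle between copositive matrices. \emph{Electron. J. Linear Algebra} 27 (2014).

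\bibitem[Han24]{Hanin} B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. \emph{J. Mach. Learn. Res.} 25 (2024).

\bibitem[Hil88]{Hilbert} D.~Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \emph{Math. Ann.} 32 (1888), 342--350.

\bibitem[Jan97]{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kel07]{Kelly} S.~Kelly. Constructions of intriguing sets of polar spaces from field reduction and derivation. \emph{Des. Codes Cryptogr.} 43 (2007).

\bibitem[LBN+18]{Lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[MP99]{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999), 81--91.

\bibitem[Nea96]{Neal} R.~M.~Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

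\bibitem[NO26]{NO} M.~Nica and J.~Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

\bibitem[RYH22]{RYH} D.~A.~Roberts, S.~Yaida and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.

\bibitem[SAD22]{SAD} J.~B.~Simon, S.~Anand and M.~R.~DeWeese. Reverse engineering the neural tangent kernel. \emph{ICML}, 2022.

\bibitem[WA22]{WA} P.~Wolinski and J.~Arbel. Gaussian pre-activations in neural networks: myth or reality? arXiv:2205.12379, 2022.

\bibitem[Wel74]{Welch} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

\bibitem[Wes+16]{Westin} C.-F.~Westin et al. Q-space trajectory imaging for multidimensional diffusion MRI of the human brain. \emph{NeuroImage} 135 (2016), 345--362.

\bibitem[Yai20]{Yaida} S.~Yaida. Non-Gaussian processes and neural networks at finite widths. \emph{Mathematical and Scientific Machine Learning}, 2020.

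\bibitem[Zha26]{Zhang} Z.~Zhang. Optimal architecture and fundamental bounds in neural network field theory. arXiv:2604.27050, 2026.

\end{thebibliography}

\end{document}
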